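# Structure-based Categorisation of Bayesian Network Tables: the Information Needed to Predict a Qualitative Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** When probability tables of a Bayesian network are changed, the graph alone seldom tells whether an output probability goes up or down. We determine what further information is needed, for arbitrary changes in a given set of tables and a binary hypothesis variable. The graph, the evidence and the numbers of values of the other variables are unrestricted. A polynomial-time graphical criterion discards some tables and divides the others into *parts*. The direction of change is a product of one sign per part. This is optimal: each table in a part can reverse the direction, and if a part is divided among experts, then no fixed number of bits from them suffices. The same theorem gives all sign-product rules over disjoint sets of tables for the influence between two binary variables, including rules that hold inside loops. For a single fixed parameter we obtain exact answers if its variable is observed, or is binary without observed descendants.

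## 1 Introduction

A Bayesian network specifies a joint distribution by an acyclic directed graph and one probability table per variable [11]. Its tables are often revised, and the direction in which a revision moves an output is used in parameter tuning [3] and in credal network inference [2].

Bolt and Renooij [1] identified parameters for which this direction follows from the graph. All remaining parameters that enter the output, among them those of every variable outside the query, are in their category ‘?’. They close by asking what additional information is required for this category.

Qualitative probabilistic networks suggest an answer: summarise each table by signs, and multiply signs along chains [14, 6]. Ambiguities then arise in loops. They have been addressed by adding strengths [12] or situational signs [4], and by isolating the ambiguous region at articulation nodes [13]. These methods show that certain information is sufficient in certain cases. They do not say what is necessary, or whether a richer vocabulary could always succeed.

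In this paper we answer both questions, for changes in a given set of tables and a binary hypothesis variable. We let experts summarise their tables in any way they like, and find the unique finest division of the tables for which finite summaries determine the direction. Two graphical rules produce this division. The first splits the network at binary articulation nodes and is classical; it underlies weak transitivity [11] and pivotal pruning [13]. The second splits it at variables that we call *relays*. A relay may lie inside a loop, and the resulting parts may interleave. Our main result is that there is no third rule. To our knowledge, the relay rule and this completeness result are new.

The proofs study the polynomial whose vanishing expresses an independence. The completeness of d-separation says when this polynomial is nonzero [7, 10]. We determine how its sign-changing irreducible factors group the tables.

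## 2 Preliminaries

### 2.1 Bayesian Networks and Notation

Each variable has a fixed finite number of values, at least two. Evidence $\mathbf e$ is given for a set $\mathbf E$. As in [1], it has been absorbed, so observed variables are leaves. We write $[W]$ for the table of $W$; for observed $W$ it consists of the likelihoods of the observed value.

The strictly positive quantifications form an open convex set $\Theta$, with the free table entries as coordinates. Polynomial identities and weak inequalities extend to the closure of $\Theta$, so our constructions may use zeros.

A *two-terminal network* has two distinguished unobserved binary variables $S$ and $T$. We put
$$M(s,t)=\Pr(s,t,\mathbf e),\qquad D=\det M .$$
The polynomial $D$ has the sign of $\Pr(t\mid s,\mathbf e)-\Pr(t\mid\bar s,\mathbf e)$.

Parameter changes are a special case, by the auxiliary-parent device of [7]. Suppose that the tables of a set $\mathbf V$ are changed and that the output is $\Pr(h\mid\mathbf e)$, with $H$ binary. Take $T=H$ and add a uniform root $S$ as a parent of each variable in $\mathbf V$, selecting its new or its old table. Then $D$ has the sign of the change in the output. For $V\in\mathbf V$, the table $[V]$ now comprises both versions.

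A variable is *barren* if it has no directed path, possibly of length zero, to $\mathbf E\cup\{S,T\}$. Barren variables do not affect $M$ and are always removed. Deleting an arc amounts to making the child's table ignore the parent. To *detach* a variable is to delete all its incoming arcs.

The *factor graph* $\Gamma$ has a vertex for each unobserved variable and one for each table. It joins $X$ to $[X]$ and to the tables of the children of $X$. The edge between $X$ and $[X]$ is the *stem* of $X$. The network is *connected* if $\Gamma$ has a path from $S$ to $T$. This is equivalent to d-connection given $\mathbf E$ [9]. If the network is not connected, then $D=0$.

### 2.2 Trails

A connected network contains a singly connected subgraph of the following form [10, Lemma 9]. It consists of a path between $S$ and $T$, the *spine*, and one directed path from each head-to-head variable on the spine to an observed variable. Such a directed path, including its first variable, is a *tail*. We call the subgraph a *trail*. A variable is *driven* on the trail if it has an incoming trail arc.

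A trail has a *standard quantification*. Select any two values of each unobserved trail variable and call them $\pm1$.

- Undriven trail variables are uniform on $\pm1$.
- A driven unobserved variable equals the product of its trail parents.
- An observed trail variable has likelihood $1$ if this product is $1$, and $0$ otherwise.
- Variables off the trail are uniform and ignore their parents.

Given $\mathbf e$, the terminals are then equal and uniform, so $D\ne0$. Now interchange the values $\pm1$ of a variable $X$ within one table. This reverses the sign of $D$ if the table belongs to a trail child of $X$, or if it is $[X]$ and $X$ is driven. Otherwise it has no effect.

### 2.3 Relating Signs to Tables

Let $f$ be a nonzero polynomial on $\Theta$. A *prime* of $f$ is an irreducible real factor of odd multiplicity that takes both signs on $\Theta$. A table is *relevant* if some prime involves it. The *classes* of $f$ form the finest partition of the relevant tables that keeps the tables of each prime together.

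Suppose that the tables are distributed over experts. In a *qualitative scheme*, each expert reports one of finitely many labels, as an arbitrary function of her own tables. From the labels, the scheme announces $f\ge0$ or $f\le0$. It must be correct throughout $\Theta$.

**Proposition 1**

1. *We have $f=P\prod_A f_A$, where $f_A$ involves only the tables of class $A$ and $P$ does not change sign.*
2. *A table is relevant if and only if changing it alone can reverse the sign of $f$.*
3. *A qualitative scheme exists if and only if no class is divided among experts. If a class is divided, then on $b$-bit entries every deterministic protocol, even an interactive one, needs $b-O(1)$ bits in the worst case. The constant depends on $f$.*

**Proof** Let $f_A$ be the product of the primes in $A$. This gives the first claim and the ‘if’ directions of the other two.

Let $F$ be a prime of multiplicity $k$ that involves coordinates $\alpha$ and $\beta$. Then $F$ does not divide $g=\partial_\alpha F\cdot\partial_\beta F\cdot f/F^k$. Choose affine coordinates in which $F$ changes sign along an open family of segments in $\Theta$ parallel to the last axis. The resultant of $F$ and $g$ in the last coordinate is a nonzero polynomial. Hence $F$ has a zero in $\Theta$ at which $g\neq0$. Varying $\alpha$ there reverses the sign of $f$, which proves the second claim.

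Now let $\alpha$ and $\beta$ belong to different experts. Fix the other entries at nearby dyadic values. Locally, $f$ changes sign across a curve in the $(\alpha,\beta)$-plane with slope bounded away from $0$ and $\infty$. So there are $b$-bit values $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_n$, with $n=\Omega(2^b)$, such that $f(\alpha_i,\beta_j)$ has one strict sign for $i\le j$ and the other for $i>j$. The usual fooling-set argument applies [8]: if $(\alpha_i,\beta_i)$ and $(\alpha_j,\beta_j)$ gave the same messages, then so would $(\alpha_i,\beta_j)$ and $(\alpha_j,\beta_i)$. Thus $n$ different message sequences are needed. $\square$

## 3 Categorisation of the Tables in a Two-Terminal Network

A *cut* of a connected network is a terminal, or a binary variable whose removal from $\Gamma$ separates the terminals. The cuts occur in the same order $S=C_0,\dots,C_n=T$ on every path from $S$ to $T$. The $i$-th *block* consists of the components of $\Gamma-\{C_0,\dots,C_n\}$ that are adjacent to both $C_{i-1}$ and $C_i$.

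A block is itself a two-terminal network. A terminal whose table lies outside it receives a fixed uniform prior, which does not count as a table. A block has no barren variables, since directed paths can leave it only through a terminal. It has two further properties:

- **(B1)** Its only cuts are its terminals.
- **(B2)** Each component left by removing its terminals is adjacent to both of them.

Let $X$ be an unobserved binary variable of a two-terminal network. A *gate* of $X$ is an unobserved binary variable that lies on every directed path from $X$ to $\mathbf E\cup\{S,T\}$; in flow-graph terms, it is a binary post-dominator. The gates occur in an order $X=Y_0,\dots,Y_k$, and the gates of $Y_i$ are $Y_i,\dots,Y_k$. Let $\Gamma^X$ be $\Gamma$ without the stems of the gates of $X$. We call $X$ a *relay* if

1. detaching $X$ disconnects the network, and
2. $S$ and $T$ lie in different components of $\Gamma^X$.

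Finally, take each block as a network of its own and delete the stems of its relays. The nonempty sets of tables in the resulting components are the *parts*. All these notions are computed by reachability tests, in polynomial time.

**Theorem 1** *In every connected two-terminal network, the relevant tables of $D$ are those in the blocks, and the classes of $D$ are the parts.*

By Proposition 1, one sign per part therefore determines the direction, and no qualitative scheme exists once a part is divided. Table 1 summarises the result.

Table 1: Information needed about a table $[W]$ to predict the sign of $D$.

| Position of $[W]$ | Information needed |
|---|---|
| in no block | none |
| a part by itself | one sign |
| in a larger part | one sign for the whole part; no finite summary of $[W]$ alone suffices |

A table in the first row may well affect the size of the change, and so belong to the sensitivity set [5].

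The sign of a part $A$ can be found by ordinary inference. Fix a standard quantification with $D>0$, and substitute the actual tables for those in $A$ only. If the resulting determinants are nonzero for all parts, then by Proposition 1 the product of their signs gives the direction.

**Example** Consider a binary chain $S\to X_1\to X_2\to X_3\to T$ without evidence. Add a root $U$ as a parent of $X_1$ and $X_3$, and a root $U'$ as a parent of $X_2$ and $T$. No inner variable is a cut, but all $X_i$ are relays. Let $\Delta_i$ be the probability difference along the $i$-th arc of the chain, given the other parent. Then
$$\Pr(t\mid s)-\Pr(t\mid\bar s)=\Big(\sum_u\Pr(u)\Delta_1(u)\Delta_3(u)\Big)\Big(\sum_{u'}\Pr(u')\Delta_2(u')\Delta_4(u')\Big).$$
The two parts interleave. If we add an observed child of $X_3$ and $U'$, then $X_2$ and $X_3$ cease to be relays and all tables form one part.

The theorem also delimits every formalism that summarises tables one at a time.

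**Corollary 1** *A qualitative scheme with one expert per table exists if and only if each block is a single table.*

On any other connected structure, a sound calculus with finitely many labels per table must sometimes answer ‘?’, however its labels are defined.

## 4 Tables in Different Parts

In this section we show that each prime of $D$ lies within one part.

### 4.1 Tables Separated by Cuts

**Proposition 2** *Up to a factor that is positive on $\Theta$, $D$ is the product of the determinants of the blocks.*

**Proof** Sum out all variables except the cuts. Up to a positive scalar, this gives $M=Z_0M_1Z_1\cdots M_nZ_n$. Here $M_i$ is the matrix of the $i$-th block, and the positive diagonal matrix $Z_i$ collects the components adjacent to $C_i$ only. Now take determinants. $\square$

### 4.2 Tables Separated by Gates

Give a binary variable $Y$ the values $\pm1$. Its stem identifies the value $y$ in $[Y]$ with the value $y'$ used elsewhere, and
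$$\mathbf 1[y=y']=\tfrac12+\tfrac12\,yy'.$$
We call the two terms the *even* and the *odd* version of the stem. The even version detaches $Y$ and makes it uniform. Under either version, a sum over all variables factorises as if the stem were absent.

Let $Y_{i-1}$ and $Y_i$ be consecutive gates. A term with the first stem odd and the second even is zero, because the tables between the two gates sum out and leave $\sum_{y'}y'=0$. Hence
$$\text{once the stem of a gate is odd, the stems of all later gates may be taken odd.}\tag{1}$$

We first treat a linear analogue of $D$. Consider a network without terminals or barren variables, and a binary root $X$. Replace $[X]$ by the weights $(+1,-1)$. The total sum is then
$$\Lambda=\Pr(\mathbf e\mid X=1)-\Pr(\mathbf e\mid X=-1).$$
Gates now refer to paths from $X$ to $\mathbf E$, and $[X]$ is omitted from $\Gamma^X$.

**Proposition 3** *The polynomial $\Lambda$ is nonzero. It has one irreducible factor for each component of $\Gamma^X$, involving exactly the tables of that component. This factor is a prime if the component contains a gate, and has no zero in $\Theta$ otherwise.*

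**Proof** By (1), $\Lambda$ is a product over the components. A component without gates contributes a positive sum.

Take a directed path from $X$ to an observed variable. Copy $X$ along it, on two selected values per variable, and let the likelihood indicate the value $1$. Make all other tables uniform. Then $\Lambda\neq0$, and negating any one copy negates $\Lambda$. So each component with a gate contributes a polynomial that takes both signs.

It remains to prove irreducibility. Since $\Lambda$ is affine in each table, a table is involved in at most one irreducible factor. Tables of observed variables are involved, because $\Lambda$ is homogeneous in them. Tables of gates are involved, because making one uniform gives $\Lambda=0$.

Let $Y$ be a variable that is not a gate, and let an irreducible factor $F$ involve the table of a child $W$. Suppose that $F$ does not involve $[Y]$. For any value $y$, we can fix $[Y]$ so that $y$ never occurs and $\Lambda$ stays nonzero: either some path avoids $Y$, or $Y$ has two other values. The resulting polynomial is divisible by $F$ and is free of the rows of $[W]$ with $Y=y$. As $y$ was arbitrary, $F$ does not involve $[W]$, a contradiction. By induction from the leaves, every table is involved, and all tables adjacent to a non-gate share a factor.

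Finally, let $Y$ be a gate. Making all its children ignore it annihilates $\Lambda$, and hence annihilates some irreducible factor $F$. If $F$ missed the table of a child, then $\Lambda$ would still vanish with the arc to that child retained. This is impossible, since a path from $X$ to $\mathbf E$ would remain. So the tables of the children of $Y$ share a factor too. $\square$

### 4.3 Tables Separated by Relays

Suppose that detaching a binary variable $X$ disconnects a connected network. Let $B$ consist of $X$ and the variables that become barren. Consider the components of the factor graph after detachment. Every edge of $\Gamma$ that leaves such a component ends in a table of $B$. These tables are joined to $[X]$ along directed paths. Moreover, all gates of $X$ lie in the component of $X$. Consequently,
$$\text{a terminal outside the component of }X\text{ is joined to }[X]\text{ in }\Gamma^X.\tag{2}$$

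If $X$ is a relay, its component therefore contains exactly one terminal. We say that $X$ *points to* this terminal. By symmetry we describe the case in which it is $T$.

Let $L$ be the component of $S$ after detachment, and let $Q$ be the component of $T$ in $\Gamma^X$. By (2), $[X]\notin Q$. Let $j$ be maximal with $[Y_0],\dots,[Y_j]\notin Q$. We call $Y_0,\dots,Y_j$ the *run* of $X$.

In $\Gamma^X$, each $Y_{i-1}$ is joined to $[Y_i]$, and $Q$ contains an end of some deleted stem. It follows that $Y_j\in Q$, and that $Q$ meets no stem of $Y_0,\dots,Y_{j-1}$. No gate $Y_i$ with $i>j$ is a relay, since $\Gamma^{Y_i}$ joins $S$ to $Y_j$, and hence to $T$.

**Proposition 4** *The tables of each prime of $D$ lie in one component of the graph obtained from $\Gamma$ by deleting the stems of the run of $X$.*

**Proof** Let $M^{(i)}$ be $M$ with the stem of $Y_i$ even. The matrix $M^{(0)}$ has the form $\ell\,r_0^\top$, where $\ell$ depends only on the tables in $L$. Each $M^{(i)}$ with $i>0$ arises from it by making $[Y_i]$ uniform, so $M^{(i)}=\ell\,r_i^\top$.

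By (1), $M-M^{(0)}$ is the term in which all gate stems are odd. It factorises over the components of $\Gamma^X$ as $\lambda\,a\,\delta^\top$. The vector $a$ comes from the component of $S$, the vector $\delta$ comes from $Q$, and $\lambda$ is a product over the other components.

For $i<j$, the difference $M^{(i)}-M^{(i+1)}$ has odd stems at $Y_{i+1},\dots,Y_k$. These include all gate stems that meet $Q$, so its rows are multiples of $\delta$. Thus $r_0-r_j$ is a multiple of $\delta$, and
$$D=\lambda\,\det(\ell,a)\,\det(r_0,\delta)=\lambda\,\det(\ell,a)\,\det(r_j,\delta).$$

Each factor of $\lambda$ lies in one component of $\Gamma^X$, and so does $\det(\ell,a)$. Up to a positive scalar, $r_j$ depends only on the component of $T$ after detaching $Y_j$. Both this component and $Q$ contain $T$ and avoid the stems of the run. $\square$

The next proposition shows that the stems of all relays can be deleted together.

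**Proposition 5** *Let $\Gamma^*$ be $\Gamma$ without the stems of all relays. The tables of each prime of $D$ lie in one component of $\Gamma^*$.*

**Proof** Call a relay *initial* if it is not a gate of another relay. Every relay is in the run of an initial one. Fix an initial relay $X$, with the notation above. Its *core* consists of the variables in $B$, those on directed paths from $X$ to $Y_k$, and their tables.

*Step 1: every relay in the core is in the run.* Variables in $B\setminus\{X\}$ have $X$ as a gate, so they are not relays. Gates after $Y_j$ are not relays either. Suppose that a non-gate $X'$ between $X$ and $Y_k$ is a relay. Some directed path from $X$ through $Y_k$ to $\mathbf E\cup\{T\}$ avoids $X'$. After detaching $X'$, both $S$ and $X'$ are therefore still joined to $Y_k$. So $X'$ points to $S$, and by (2), $[X']$ is joined to $T$ in $\Gamma^{X'}$. But $[X']$ is also joined to $S$ there, through $L$, $B$ and a directed path from $X$. This is a contradiction.

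*Step 2: every relay outside the core is in $L$ or $Q$.* Detach any other binary variable. It is not a gate, so $Y_k$ does not become barren, and neither does the rest of the core. Nothing in $L$ becomes barren. The same holds for $Q$, since a directed path starting there stays there until it reaches a gate. Together, $L$, the core and $Q$ still connect $S$ to $T$.

*Step 3: core vertices that are joined without stems of the run are joined in $\Gamma^*$.* By Step 1, we need only treat the excursions of a path outside the core.

- An excursion that meets $L$ has both ends at tables of $B$. These are joined in $\Gamma^*$ through $[X]$.
- An excursion that meets $Q$ lies in $Q$. Its ends lie in the portion of the core from the variable $Y_j$ onwards, which is connected in $\Gamma^*$.
- Any other excursion contains no relay stem, by Step 2.

Now take two tables of one prime, and a walk between them with the fewest relay stems. Suppose that it uses one, belonging to the run of an initial relay. Let $u$ be the vertex just before the first stem of that run on the walk, and $w$ the vertex just after the last. By Proposition 4, the two tables are joined without stems of the run. Hence so are $u$ and $w$. By Step 3, we can replace the section from $u$ to $w$ by a path in $\Gamma^*$, contradicting minimality. $\square$

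## 5 Tables in the Same Part

We now show that no table in a block can be discarded and that no part can be divided.

### 5.1 Excluding and Interchanging Values

**Proposition 6** *Let $X$ be an unobserved variable of a connected network.*

1. *Suppose that $X$ is not a terminal, and that a prime involves the table of a child of $X$ but not $[X]$. Then $X$ is binary and lies on every trail.*
2. *Suppose that $X$ is binary, is not a cut, and lies on every trail. For each child $W$, there is a trail on which $X$ is driven and has $W$ as its only child.*
3. *Let $X$ be binary and let $A$ be a union of classes. Let $\sigma_A$ interchange the values of $X$ in the tables of $A$. Then $D\cdot(D\circ\sigma_A)$ does not change sign.*

**Proof** If the first conclusion fails, then for each value $x$ we can fix $[X]$ so that $x$ never occurs and $D$ stays nonzero. As in Proposition 3, the prime then involves no row of the child's table.

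For the second claim, delete the other outgoing arcs of $X$. This creates no barren variables and leaves $\Gamma-X$ unchanged, so a trail remains. An undriven inner variable of a trail has two trail children, so $X$ is driven on it.

For the third, interchanging the values of $X$ in all tables maps $D$ to $\pm D$. It thus permutes the primes, up to scalars, and preserves the tables that each involves. So $\sigma_A$ multiplies the product of the primes in $A$ by a constant, and fixes the other primes. $\square$

Relays can be recognised by the effect of such an interchange.

**Proposition 7** *Let $X$ be an unobserved binary non-terminal of a connected network. Let $\sigma$ interchange its values in the tables of all its children. If $D\cdot(D\circ\sigma)\le0$ on $\Theta$, then $X$ is a relay.*

**Proof** We may equally apply $\sigma$ to $[X]$ alone. The standard quantifications show that $X$ is driven on every trail. So detaching $X$ disconnects the network.

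Fix a trail. Suppose that $X$ lies on the tail of a head-to-head variable $Y$. In the standard quantification, replace the table of $Y$ by $\Pr(Y=1\mid u,u')=\frac12+\frac{u+u'}8$, where $u,u'$ are the values of its trail parents. Then $M$ is proportional to this matrix before applying $\sigma$, and to its entrywise complement afterwards. Both have determinant $-\frac1{16}$, contrary to the assumption.

So $X$ has one incoming and one outgoing arc on the spine. Its component $K$ after detachment thus contains a terminal, say $T$.

Suppose that $\Gamma^X$ joins $T$ to $S$. The joining path first leaves $K$ at a variable $U$ that is a parent of a variable in $B$. This $U$ is not a descendant of $X$. Let $R_\pm(u)$ be the vector, indexed by the values of $T$, obtained by summing the product of the tables in $K$ other than $[X]$, with $X=\pm1$ and $U=u$. Put
$$R_\pm=\sum_uR_\pm(u),\qquad \delta(u)=R_+(u)-R_-(u).$$

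Give $T$ and $U$ one new observed child each, and apply Proposition 3 to $K$ with root $X$. The two new tables lie in one irreducible factor. If the vectors $\delta(u)$ were always parallel, unique factorisation would give $\delta(u)=\beta(u)d$ with polynomial $\beta$ and $d$, and this would separate the two tables. So the $\delta(u)$ generically span the plane. Also $R_+$ and $R_-$ are generically independent, because $K$ connects $X$ to $T$. Fix a quantification of $K$ with both properties. Choose $\eta>0$ and a function $\gamma$ with $|\gamma|\le\frac14$ such that
$$\sum_u\gamma(u)\delta(u)=v,\qquad\text{where } v=\eta(R_++R_-).$$

The portion of the trail before $X$ avoids $K$, since those of its variables that survive detachment are joined to $S$. Its variables in $B$ lie on a final directed path to $X$. Quantify this portion in the standard way, so that it carries the value of $S$ towards $X$. Along a directed path from $U$ through $B$, send a random sign with mean $4\gamma(U)$. Multiply the two signs where the paths first meet. Let $X=1$ with probability $\frac34+\frac14z$, where $z$ is the product. Make all remaining tables uniform.

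Then $\Pr(X=1\mid s,u)=\frac34+s\gamma(u)$. Up to a common positive constant, row $s$ of $M$ is
$$\tfrac34R_++\tfrac14R_-+sv\quad\text{before applying }\sigma,\qquad \tfrac14R_++\tfrac34R_--sv\quad\text{afterwards}.$$
Both determinants equal $-\eta\det(R_+,R_-)\neq0$, a contradiction. So $\Gamma^X$ separates the terminals. $\square$

### 5.2 Relevance of the Tables in a Block

If a terminal of a block has its table in the block, then it is driven on some trail. To see this, delete its outgoing arcs. Nothing becomes barren, and the network stays connected by (B2).

**Proposition 8** *Every table of a block is relevant.*

**Proof** Let $I$ be the set of variables with irrelevant tables, and suppose that it is nonempty. A variable that is driven on some trail is not in $I$. In particular, $I$ contains no terminal. If $X\in I$ had a child outside $I$, then (B1) and the first two claims of Proposition 6 would make $X$ driven on some trail. So $I$ is closed under taking children.

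Let $G'$ be the network without $I$. It contains every trail. Its determinant is nonzero and is divisible by every prime of $D$, so $G'$ has no barren variables.

Let $X$ be a variable of $G'$ with a child in $I$. We claim that $X$ is a cut of $G'$. Suppose not. A directed path leads from $X$ through $I$ to an observed variable. For any value $x$, we can therefore quantify $I$ so that its evidence says precisely $X\neq x$. The determinant stays nonzero. For binary $X$ this holds because $G'$ remains connected when $X$ is observed; otherwise a trail can use two other values. Hence no prime involves a row with $X=x$ in the table of a child of $X$. This holds for all $x$, yet $X$ has a child in $G'$. The contradiction proves the claim.

Consider the components of the subgraph of $\Gamma$ formed by $I$ and its tables. One of them has two distinct neighbours $C$ and $C'$. Otherwise the cuts of $G'$ would be cuts of the block, and hence terminals, which contradicts (B2).

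Retain only this component, and only its incoming arcs from $C$ and $C'$. It contributes a matrix $\psi(c,c')$ whose determinant is a nonzero polynomial. In one block of $G'$ between $C$ and $C'$, make all tables ignore their parents. The matrix of $G'$ between $C$ and $C'$ now has rank one, and in the full network it is multiplied entrywise by $\psi$. As in Proposition 2, $D$ is then a nonzero multiple of $\det\psi$, whereas the determinant of $G'$ is zero. So there is a trail that is not contained in $G'$, a contradiction. $\square$

### 5.3 Boundaries between Classes

**Proposition 9** *Divide the tables of a block into two unions of classes $A$ and $A'$. Suppose that a variable $X$ is adjacent to tables in both. Then $X$ is a non-terminal relay, with $[X]$ on one side and the tables of all its children on the other.*

**Proof** First let $X$ be a non-terminal, say with $[X]\in A'$ and the table of some child in $A$. That table is relevant, so $X$ is binary and lies on every trail. For each child $W$, take the trail provided by Proposition 6. In its standard quantification, $\sigma_A$ reverses the sign of $D$ exactly if $[W]\in A$. By the third claim of that proposition, all children have their tables in $A$, and $D\cdot(D\circ\sigma_A)\le0$. Proposition 7 now applies.

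It remains to exclude a terminal, say $X=S$. The *first table* of a trail is $[S]$ if $S$ is driven, and the table of its trail child otherwise. In a standard quantification, $\sigma_A$ reverses the sign exactly if the first table is in $A$. So all first tables are on one side, say in $A$. This includes $[S]$ if present. Some child $W$ of $S$ therefore has $[W]\in A'$. Let $F$ be a prime that involves $[W]$.

Delete the arcs from $S$ to the children with tables in $A$. By (B2), the network stays connected. Every remaining trail has first table $[S]$, so detaching $S$ now disconnects it.

Put $\Pr(s\mid\rho)=\varepsilon g(\rho)$ for the parent configurations $\rho$ of $S$. Row $s$ of $M$ is $\varepsilon m$, where $m$ is free of the rows of $[W]$ with $S=\bar s$. At $\varepsilon=0$, the other row is $Zr$. Here $Z$ is a positive scalar, and $r$ comes from the component of $T$ after detachment, so $r$ is free of $[W]$.

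The prime $F$ involves no table of $A$. It therefore divides the coefficient $Z\det(m,r)$ of $\varepsilon$ in $D$. This coefficient is nonzero if $g$ is taken from a standard quantification. Since $F$ has zeros in $\Theta$, it divides $\det(m,r)$, and is free of the rows of $[W]$ with $S=\bar s$. By symmetry it is also free of those with $S=s$, a contradiction. $\square$

**Proof of Theorem 1** By Proposition 2, tables outside the blocks are irrelevant and the blocks can be treated separately. By Proposition 8, all their tables are relevant. By Proposition 5, each class lies within a part. By Proposition 9, each part lies within a class. $\square$

**Proof of Corollary 1** Sufficiency is immediate. Conversely, suppose that all parts of a block are single tables. By Proposition 9, each terminal is adjacent to one table, and each other variable is a relay with one child. A relay $X$ is driven on every trail. It is not on a tail, since its gates would then lie on that tail and the spine would survive in $\Gamma^X$. So the spine passes through every variable and all its tables, and $\Gamma$ is a path. By (B1), this path contains just one table. $\square$

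## 6 Categorisation of Single Parameters

Varying one parameter $x=\Pr(v\mid\pi)$, under any co-variation scheme, is a change of $[V]$. One sign per part is therefore always sufficient. For a fixed parameter, less information may be enough, as the categories ‘+’ and ‘−’ of [1] show. By the *classes of $x$* we mean those of the numerator of the derivative of the output with respect to $x$.

### 6.1 Parameters that Enter Only the Numerator or the Denominator

Here the hypothesis $\mathbf h$ may concern any set $\mathbf H$ of variables, with any numbers of values.

**Proposition 10** *Let $V$ be unobserved and binary. In each of the following cases, the classes of $x$ are the components with a gate in Proposition 3, applied with root $V$ and with the stated set taken as observed.*

1. *$V\notin\mathbf H$ has no observed descendant and $\pi$ is compatible with $\mathbf h$. The set is $\mathbf E\cup\mathbf H\cup pa(V)$.*
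2. *$\pi$ is incompatible with $\mathbf h$. The set is $\mathbf E\cup pa(V)$.*

*If $V$ has no descendant in the stated set, the derivative is zero.*

**Proof** In the first case $\Pr(\mathbf e)$ is constant in $x$, and $\partial_x\Pr(\mathbf h,\mathbf e)=\Lambda$. In the second, $\Pr(\mathbf h,\mathbf e)$ is constant in $x$, and $\partial_x\Pr(\mathbf e)=\Lambda$. $\square$

### 6.2 Parameters of Observed or Binary Variables

Let $H$ be binary again. Let $V$ be observed with value $v$, or unobserved and binary. Form the two-terminal network for changes in $[V]$, and assume that it is connected. By the matrix product in Proposition 2, the blocks after the first contribute their parts to the classes of $x$. If $V$ is observed and the cut $C_1$ is a parent of $V$, then the first block contributes a fixed sign, because $x$ raises the weight of only one value of $C_1$.

**Proposition 11** *Suppose that $C_1$ is not a parent of $V$. If $[V]$ is relevant to $x$, then the classes of $x$ are exactly the parts. If $V$ is observed, then $[V]$ is always relevant to $x$.*

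**Proof** We work in the first block. Put $y_\rho=\Pr(v\mid\rho)$, and write the vector $\Pr(C_1,\mathbf e)$ as $m=r+\sum_\rho y_\rho\delta_\rho$. The derivative for $y_\rho$ has numerator $D_\rho=\det(\delta_\rho,m)$, which is free of $y_\rho$. A change from $y$ to $y+\gamma$ gives $D=\sum_\rho\gamma_\rho D_\rho$. Permuting the values of the parents of $V$ permutes the $D_\rho$ transitively.

View the $D_\rho$ as polynomials in $y$. Write $D_\rho=g\,c_\rho F_\rho$, where $gc_\rho$ is the greatest common divisor of the coefficients of $D_\rho$, and the $c_\rho$ have no common factor. If $[V]$ is relevant, then $F_\pi$ is a prime of $D_\pi$. The polynomial $F=\sum_\rho\gamma_\rho c_\rho F_\rho$ is linear in $\gamma$ with coprime coefficients, so it is a prime of $D=gF$.

Every table involved in $F_\pi$ is involved in $F$. Conversely, suppose that $F_\pi$ is free of a table $[W]$. By symmetry, so is every $F_\rho$. The coefficient of $y_{\rho'}$ in $D_\rho$ is minus that of $y_\rho$ in $D_{\rho'}$. Hence $c_\rho/c_{\rho'}$ is free of $[W]$ whenever $\delta_\rho$ and $\delta_{\rho'}$ are not parallel. Not all these vectors are parallel, so such pairs connect all configurations. Since the $c_\rho$ have no common factor, they are all free of $[W]$, and so is $F$.

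Thus $F$ and $F_\pi$ involve the same tables, and these include the tables of $c_\pi$. So $D$ and $D_\pi$ have the same classes.

Now let $V$ be observed. Then $r=0$ and the $\delta_\rho$ are positive vectors. A trail with the fewest variables contains just one parent $U\ne S$ of $V$, since a second would give a shortcut. Its standard quantifications show that configurations differing on $U$ generically give non-parallel vectors. If $U$ is binary, it is not a cut, so the network stays connected when $U$ is observed. Then some two configurations that agree on $U$ also give non-parallel vectors.

In either case, some quantification has three distinct directions among the $\delta_\rho$. By symmetry we may take $\delta_\pi$ to be the middle one. Concentrating $y$ on either of the other two gives opposite signs of $D_\pi$. So $[V]$ is relevant. $\square$

## 7 Discussion

We determined the information needed to predict the qualitative effect of changing a given set of tables on a binary hypothesis. Cuts and relays divide the network into parts, one sign per part suffices, and no finer division admits finite summaries. For tuning and for credal pre-processing, the blocks are exactly the tables that may have to be consulted. For qualitative networks, Corollary 1 identifies the structures on which a finite vocabulary per table can remove all ambiguity.

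Two refinements remain open. The first concerns a fixed compound hypothesis. It can be represented by a binary child of the hypothesis variables, and the parts of that network are sufficient. Our proof of necessity, however, requires the table of this child to be arbitrary. The second concerns a single fixed parameter of an unobserved variable outside the cases of Section 6. There too the parts are sufficient, but fewer tables may be needed.
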